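# How Many Support Vectors Does an Ensemble of Kernel Predictors Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex ensembles of kernel predictors and learning kernel methods use the same hypothesis set, but represent its elements differently. We determine how many kernel evaluations an ensemble can save at prediction time. Suppose that $m$ points are separable with margin $\rho$ using any number of base kernels, and that a fraction $\eta$ of this margin must be kept. A learned kernel needs $\Theta(\rho^{-4}\log m)$ terms in the worst case. For ensembles, the exponent is a step function of $\eta$, with jumps at $1/\sqrt2,1/\sqrt3,\dots$ When $1/\sqrt{L+1}<\eta<1/\sqrt L$, it equals $3+1/(2^L-1)$ for non-negative ensembles of SVMs, and $2+2/L$ if coefficients of both signs are allowed. If the sample only has to be separated, the exponent for non-negative ensembles is $5/2$. Each of these rates is established by an example and a matching upper bound.

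## 1 Introduction

There are two common ways to build a classifier from $p$ base kernels. One is to learn a convex combination of the kernels and train a support vector machine (SVM) with it [16]. The other is to take one predictor per kernel and form a non-negative combination, called an ensemble of kernel predictors (EKP).

Cortes, Mohri and Rostamizadeh [7] proved that convex EKPs satisfy the same Rademacher complexity bound as learning kernels, with a hypothesis set that contains that of learning kernels. This invites the question of how much can be gained from ensembles. For convex combinations the gain cannot come from the hypothesis set, since a known variational formula [18] shows that the two sets are equal.

The approaches do differ in the form of their predictors, as pointed out in [8, Section 3.3]. The two forms are

$$\sum_{k,i}\mu_k\alpha_i\,y_iK_k(x_i,\cdot)\qquad\text{and}\qquad\sum_{k,i}\beta_{ki}\,y_iK_k(x_i,\cdot).$$

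A learned kernel evaluates every selected base kernel at every support vector. In an ensemble, each kernel has its own support vectors. We call the number of non-zero terms the *size* of the predictor, and ask how small it can be while the margin, and with it the guarantee of [7], is approximately preserved.

**Relationship with coresets and boosting.** With one kernel, $O(\rho^{-2})$ support vectors suffice to keep any fixed fraction $\eta<1$ of a margin $\rho$ [10]. For voting classifiers, $O(\rho^{-2}\log m)$ base hypotheses suffice by sampling [21], and this is optimal when $m$ is a large enough power of $1/\rho$ [15, 12]. In both problems $\eta$ affects only the constant. Sampling kernels and then taking a coreset gives ensembles of size $O(\rho^{-4}\log m)$, while voting classifiers give the lower bound $\Omega(\rho^{-2}\log m)$. To our knowledge, these were the best general bounds.

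**Previous work on sparse ensembles.** Bi, Zhang and Bennett [4] and Siddiquie et al. [22] select support vectors separately for each kernel, and report substantial savings in test time. Voted kernel regularization [6] also learns sparse expansions over several kernels, and Lu et al. [17] limit the number of support vectors in an online setting. These works do not determine the worst-case size. Balcan, Blum and Srebro [2] obtain sparse predictors by treating kernels as similarity functions. That conversion squares the margin and again leads to the exponent four.

**Our contribution.** We show that the worst-case size is $\Theta(\rho^{-e}\log m)$, with the following exponents $e$.

| Fraction $\eta$ of the margin kept | Learning kernels | Non-negative ensembles | Signed ensembles |
|---|---|---|---|
| $(1/\sqrt2,\,1)$ | $4$ | $4$ | $4$ |
| $(1/\sqrt3,\,1/\sqrt2)$ | $4$ | $10/3$ | $3$ |
| $(1/2,\,1/\sqrt3)$ | $4$ | $22/7$ | $8/3$ |
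| $(1/\sqrt{L+1},\,1/\sqrt L)$ | $4$ | $3+1/(2^L-1)$ | $2+2/L$ |
| $0$ (separation only) | $4$ | $5/2$ | $2$, up to a factor $\log^2(1/\rho)$ |

The learning kernel column follows easily from known arguments and serves as the baseline. The other two columns are the main result. Ensembles have no worst-case advantage when more than $1/\sqrt2$ of the margin must be kept, and a polynomial advantage below that threshold. The non-negativity constraint used in [7] has a polynomial price.

Section 2 gives the definitions and the main theorem. Section 3 constructs the examples, and Section 4 gives algorithms that match them.

## 2 Learning Scenario

Let $K_1,\dots,K_p$ be positive definite symmetric kernels on $\mathcal X$ with $K_k(x,x)\le1$, and let $\mathbb H_k$ be their reproducing kernel Hilbert spaces. Write $\Delta_1$ for the probability simplex and $K_\mu=\sum_k\mu_kK_k$. The set of convex EKPs with unit radii is

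$$\mathcal E_p^1=\Big\{\sum_k\mu_kh_k:\ \mu\in\Delta_1,\ \|h_k\|_{\mathbb H_k}\le1\Big\}.$$

By Aronszajn's theorem [1], $\|h\|_{K_\mu}^2$ is the minimum of $\sum_k\|w_k\|^2/\mu_k$ over decompositions $h=\sum_kw_k$, where the sums run over the support of $\mu$. Hence $\|\sum_k\mu_kh_k\|_{K_\mu}\le1$ for the elements above. Conversely, the minimizing decomposition satisfies $\sum_k\|w_k\|\le\|h\|_{K_\mu}$ by the Cauchy–Schwarz inequality. So $\mathcal E_p^1$ is the union of the unit balls of the kernels $K_\mu$, which is the equality mentioned in the introduction.

A sample $((x_i,y_i))_i$ with $y_i\in\{-1,+1\}$ is *$\rho$-separable* if some $h\in\mathcal E_p^1$ has $y_ih(x_i)\ge\rho$ for all $i$. Put $z_{ki}=y_iK_k(x_i,\cdot)$, so that $\|z_{ki}\|\le1$ and $\langle w,z_{ki}\rangle=y_iw(x_i)$ for $w\in\mathbb H_k$. An *expansion* is a real matrix $\beta=(\beta_{ki})$. It defines

$$w_k=\sum_i\beta_{ki}z_{ki},\qquad f=\sum_kw_k,\qquad\Lambda(\beta)=\sum_k\|w_k\|.$$

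Its size is its number of non-zero entries. For $\eta\in[0,1)$, it is *$\eta$-faithful* if

$$y_if(x_i)>\eta\rho\,\Lambda(\beta)\quad\text{for all }i.\tag{1}$$

In that case $f/\Lambda(\beta)$ belongs to $\mathcal E_p^1$ and has margin greater than $\eta\rho$, so for $\eta>0$ the margin bound of [7] applies to it. For $\eta=0$, condition (1) says that $f$ separates the sample.

We consider three types of expansion.

- *Learning kernel expansions* have $\beta_{ki}=\mu_k\alpha_i$, with $\mu\in\Delta_1$ and real $\alpha_i$.
- *Non-negative expansions* have $\beta\ge0$. Every non-negative ensemble of SVMs is of this type, including the two-stage classifiers of [7]. Conversely, if $\beta\ge0$ and $t>0$ is small, then $tw_k$ minimizes $\frac12\|h\|^2+\sum_it\beta_{ki}\max(0,1-y_ih(x_i))$. So these are exactly the non-negative ensembles of SVMs trained with example weights.
- *Signed expansions* are unrestricted. They include ensembles of kernel ridge predictors.

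Let $N_{\rm lk}$, $N_+$ and $N_\pm$ denote the smallest size of an $\eta$-faithful expansion of each type, in the worst case over all $p$, all base kernels, and all $\rho$-separable samples of at most $m\ge2$ points.

**Theorem 1.** *Fix $\eta\in[0,1)$. Let $\rho$ be smaller than a constant depending on $\eta$, and let $m\ge\rho^{-24}$. Then $N_{\rm lk}=\Theta(\rho^{-4}\log m)$. If $1/\sqrt{L+1}<\eta<1/\sqrt L$ for an integer $L\ge1$, then*

$$N_+=\Theta\big(\rho^{-3-1/(2^L-1)}\log m\big),\qquad N_\pm=\Theta\big(\rho^{-2-2/L}\log m\big).$$

*If $\eta=0$, then*

$$N_+=\Theta(\rho^{-5/2}\log m),\qquad\Omega(\rho^{-2}\log m)\le N_\pm\le O\big(\rho^{-2}\log^2(1/\rho)\log m\big).$$

*The implied constants depend only on $\eta$.*

The lower bounds are Theorems 2–4, and use $p=O(\rho^{-2}\log m)$ linear kernels. The upper bounds are Theorems 5–7, and hold for every $m\ge2$. We have not optimized the exponent 24.

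## 3 Lower Bounds

Throughout this section, $\rho$ is sufficiently small and $m\ge\rho^{-24}$.

We describe each example by Euclidean vectors $z_{ki}$ of norm at most a constant $R$. To realize it, let $\mathcal X$ be a product of $p$ unit balls, let $K_k$ be the inner product on the $k$th factor, choose arbitrary labels, and set $x_i=y_i(z_{1i},\dots,z_{pi})/R$. We work with the unnormalized vectors, which replaces $\rho$ by $R\rho$ in the definition of separability and in (1). The spaces $\mathbb H_k$ form a direct sum here, so no other decomposition of $f$ has a smaller norm than $\Lambda(\beta)$.

The examples are built from independent variables with a small positive mean $\gamma$. Given a small expansion, we alter their distribution slightly so that its mean margin becomes too small. The next proposition supplies one sample that detects all such alterations.

Call a product distribution on a finite product space *regular* if each factor gives every value probability at least $\gamma^2$. A function is *additive* if it is a sum of functions of single coordinates. The *cost* of a product distribution $Q$ relative to $P$ is $\sum_t\chi^2(Q_t\|P_t)$, where $\chi^2(Q_t\|P_t)=\mathrm E_{P_t}[(Q_t/P_t-1)^2]$.

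**Proposition 1.** *Fix an integer $L\ge1$ and $\epsilon\in(0,1/2]$. Let $\gamma$ be sufficiently small, $m\ge\gamma^{-24}$, and $p=\lceil2(\epsilon\gamma)^{-2}\log m\rceil$. Let $P$ be regular with at most $(L+1)p$ factors, and let $G$ be an event with $P(G)\ge1-L/m$. Then there is a set $\mathcal T\subseteq G$ with $|\mathcal T|\le\sqrt m/2$ such that*

$$\min_{\omega\in\mathcal T}F(\omega)\le\mathrm E_Q[F]$$

*for every additive $F$ and every regular $Q$ of cost at most $\frac1{12}\log m$.*

*Proof.* Put $M=m^{1/12}\ge\gamma^{-2}$, $Y=F-\mathrm E_QF$ and $A=\{Y\le0\}$. Under $Q$, the variable $Y$ is a sum of independent centered variables $Y_t$. Regularity gives $\max Y_t^2\le\gamma^{-2}\mathrm EY_t^2$, and therefore $\mathrm EY^4\le\gamma^{-2}(\mathrm EY^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,

$$\gamma\sqrt{\mathrm EY^2}\le\mathrm E|Y|=2\,\mathrm E[|Y|1_A]\le2\sqrt{Q(A)\,\mathrm EY^2}.$$

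Thus $Q(A)\ge1/(4M)$, which also holds if $Y=0$. Moreover,

$$Q(A)^2\le P(A)\prod_t\big(1+\chi^2(Q_t\|P_t)\big)\le MP(A).$$

It follows that $P(A\mid G)\ge1/(16M^3)-L/m\ge1/(32M^3)$.

The $\varepsilon$-net theorem [13] states that, for any distribution and any family of VC-dimension at most $d$, some $O((d/\varepsilon)\log(d/\varepsilon))$ points of the support meet every member of probability at least $\varepsilon$. The additive functions form a vector space of dimension at most $(L+1)p\gamma^{-2}=O(M^2\log M)$, which bounds the VC-dimension of the sets $A$. Applying the theorem to $P(\cdot\mid G)$ gives $|\mathcal T|=O(M^5\log^2M)\le M^6/2$. □

For $2\gamma\le a\le a'\le1$, an *$(a,a')$-variable* takes the values $a$ and $-a'$ and has mean $\gamma$. To *center* it is to change its two probabilities so that its mean is zero. All probabilities involved are at least $\gamma/2$, and centering costs

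$$\frac{\gamma^2}{(a-\gamma)(a'+\gamma)}\le\frac{2\gamma^2}{aa'}.\tag{2}$$

With $p$ as in Proposition 1, Hoeffding's inequality shows that the average of $p$ independent such variables is below $(1-\epsilon)\gamma$ with probability at most $1/m$.

Below, $n_k$ is the number of non-zero entries in row $k$ of an expansion, and $N=\sum_kn_k$ is its size.

### 3.1 Ensembles that keep a fraction of the margin

In the first example, each kernel has $L+1$ features that contribute equally to the margin. Noisy features are useful only when averaged over many kernels. Features whose positive values are small are useful only in kernels with many support vectors. A small ensemble can then exploit essentially one feature per kernel, which loses a factor $\sqrt{L+1}$.

**Theorem 2.** *Fix an integer $L\ge1$ and $\eta\in(1/\sqrt{L+1},1)$. Then $N_\pm=\Omega(\rho^{-2-2/L}\log m)$ and $N_+=\Omega(\rho^{-3-1/(2^L-1)}\log m)$.*

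*Proof.* Choose $\epsilon\in(0,1/2]$ with $1+L\epsilon\le\eta(1-\epsilon)\sqrt{L+1}$. Let $R=\sqrt{L+2}$, and define $\gamma\ge\rho$ by $(1-\epsilon)\gamma\sqrt{L+1}=R\rho$. For $0\le j\le L$, set

$$\begin{aligned}
&\text{signed case:}&&\nu=2/L,&&a_j=\gamma^{j/L},&&a_j'=a_j;\\
&\text{non-negative case:}&&\nu=2^L/(2^L-1),&&a_j=\gamma^{\nu(1-2^{-j})},&&a_j'=1.
\end{aligned}$$

In both cases,

$$a_0=1,\qquad a_L=\gamma,\qquad a_j^2=\gamma^\nu a_{j-1}a_{j-1}'\quad(1\le j\le L).\tag{3}$$

Since $\gamma$ is small, we also have $a_j\ge2\gamma$ for $j<L$.

Let $P$ be the law of independent $(a_j,a_j')$-variables $b_{kj}$, for $1\le k\le p$ and $0\le j<L$. Set $b_{kL}=\gamma$. Let $G$ be the event that $\frac1p\sum_kb_{kj}\ge(1-\epsilon)\gamma$ for all $j$, and take $\mathcal T$ from Proposition 1. List every element of $\mathcal T$ exactly $\lceil\sqrt m\rceil$ times, as $\omega_1,\omega_2,\dots$ The list has at most $m$ entries. With $e_i$ the standard basis vectors, define

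$$z_{ki}=\big(b_{k0}(\omega_i),\dots,b_{kL}(\omega_i),\,e_i\big).$$

These vectors have norm at most $R$. The choice $\mu_k=1/p$ and $h_k=(1,\dots,1,\mathbf 0)/\sqrt{L+1}$ gives margin at least $R\rho$.

Consider an expansion of the relevant type with

$$N\le\frac{\epsilon^2}{24L}\,\gamma^{-2-\nu}\log m.$$

As $\nu\le2$, we have $N<\sqrt m$. Write $w_k=(t_{k0},\dots,t_{kL},\beta_k)$, where $\beta_k$ is row $k$ of $\beta$. In particular $\|\beta_k\|_2\le\|w_k\|$. Every $\omega\in\mathcal T$ has a copy $i$ whose column in $\beta$ is zero, and at that copy

$$y_if(x_i)=F(\omega):=\sum_{k,j}t_{kj}b_{kj}(\omega).$$

For each $k$ with $n_k\ge1$, let $j(k)$ be the largest $j$ with $n_ka_j^2\ge\epsilon^2$. Define $Q$ by centering $b_{kj}$ for all these $k$ and all $j<j(k)$. By (2) and (3), the cost is at most

$$\sum_{k:\,n_k\ge1}\ \sum_{j=1}^{j(k)}\frac{2\gamma^{2+\nu}}{a_j^2}\le\frac{2L\gamma^{2+\nu}}{\epsilon^2}N\le\frac{\log m}{12}.$$

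For $j>j(k)$,

$$t_{kj}=\sum_i\beta_{ki}b_{kj}(\omega_i)\le a_j\|\beta_k\|_1\le a_j\sqrt{n_k}\,\|w_k\|\le\epsilon\|w_k\|.$$

The first inequality uses $|b_{kj}|\le a_j$ in the signed case. In the non-negative case it uses $b_{kj}\le a_j$ and $\beta\ge0$. Since also $t_{k,j(k)}\le\|w_k\|$,

$$\mathrm E_QF=\gamma\sum_{k:\,n_k\ge1}\ \sum_{j\ge j(k)}t_{kj}\le\gamma(1+L\epsilon)\Lambda(\beta)\le\eta R\rho\,\Lambda(\beta).$$

By Proposition 1, the expansion is not $\eta$-faithful. □

### 3.2 Ensembles that only separate the sample

When $\eta=0$, a large norm carries no penalty. The next example instead makes every support vector introduce noise at the other points.

**Theorem 3.** *For $\eta=0$, $N_+=\Omega(\rho^{-5/2}\log m)$.*

*Proof.* Use Proposition 1 with $L=1$, $\epsilon=1/2$ and $\gamma=2\sqrt2\rho$. Let $d=2\lceil\gamma^{-3/2}\rceil$. Under $P$, let $b_k$ be a $(2\gamma,1)$-variable and let $\ell_k$ be uniform on $\{1,\dots,d\}$, all independent. Let $G=\{\frac1p\sum_kb_k\ge\gamma/2\}$. For $\omega_i\in\mathcal T$, define

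$$z_{ki}=\big(b_k(\omega_i),\ e_{\ell_k(\omega_i)}-\mathbf 1/d\big)\in\mathbb R^{1+d}.$$

Here $R=\sqrt2$, and uniform weights with $h_k=(1,\mathbf 0)$ give margin at least $\gamma/2=R\rho$.

Let $\beta\ge0$. Then $y_if(x_i)=\sum_kF_k(\omega_i)$, where

$$F_k(\omega)=\sum_{i'}\beta_{ki'}\Big(b_k(\omega_{i'})b_k(\omega)+1_{\ell_k(\omega)=\ell_k(\omega_{i'})}-\frac1d\Big).$$

We define $Q$ so that every $\mathrm E_QF_k\le0$.

If $n_k>d/2$, center $b_k$. Then $\mathrm E_QF_k=0$, and by (2) the cost is at most $\gamma\le\gamma^{5/2}n_k$.

If $1\le n_k\le d/2$, let $U=\{\ell_k(\omega_i):\beta_{ki}>0\}$, $\pi=|U|/d\le1/2$ and $\theta=2\gamma^2d\le1/2$. Give each value in $U$ probability $(1-\theta)/d$, and spread the remaining probability uniformly over the other values of $\ell_k$. Then

$$\mathrm E_QF_k\le\|\beta_k\|_1(2\gamma^2-\theta/d)=0.$$

The cost is $\theta^2\pi/(1-\pi)\le8\gamma^4dn_k\le32\gamma^{5/2}n_k$.

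The resulting $Q$ is regular and has cost at most $32\gamma^{5/2}N$. If this is at most $\frac1{12}\log m$, Proposition 1 gives a point with $y_if(x_i)\le0$. □

For the baseline, we join the standard hard instances for voting classifiers and for a single SVM.

**Theorem 4.** *For every $\eta\in[0,1)$, $N_\pm=\Omega(\rho^{-2}\log m)$ and $N_{\rm lk}=\Omega(\rho^{-4}\log m)$.*

*Proof.* Take $L$, $\epsilon$, $\gamma$ and $G$ as in the previous proof, with $P$ now the law of $p$ independent $(1,1)$-variables $b_k$. Let $n=\lfloor\gamma^{-2}\rfloor$. Use the vectors $z_{ki}=(b_k(\omega_i),\mathbf 0)\in\mathbb R^{1+n}$ for $\omega_i\in\mathcal T$. Add $n$ points whose vectors are $(0,e_1),\dots,(0,e_n)$ for every kernel. Uniform weights with $h_k=(1,\gamma,\dots,\gamma)/\sqrt2$ give margin at least $\rho$.

Centering $b_k$ for each non-zero row of $\beta$ costs at most $2\gamma^2$ per row and makes the mean margin zero. By Proposition 1, a separating expansion therefore has more than $\frac1{24}\gamma^{-2}\log m$ non-zero rows. It also has a non-zero column for each added point. For a learning kernel expansion, the size is the number of non-zero rows times the number of non-zero columns. □

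## 4 Sparsification Algorithms

In this section, $h=\sum_k\mu_kh_k\in\mathcal E_p^1$ has margin at least $\rho$ on a sample of $m$ points.

### 4.1 Learning kernels and signed ensembles

**Theorem 5.** *For fixed $\eta<1$, $N_{\rm lk}=O(\rho^{-4}\log m)$.*

*Proof.* Let $\epsilon=(1-\eta)/2$. Draw $\lceil2(\epsilon\rho)^{-2}\log(2m)\rceil$ indices from $\mu$, and let $\hat\mu$ be their empirical distribution. By Hoeffding's inequality, with positive probability $\sum_k\hat\mu_kh_k$ has margin at least $(\eta+\epsilon)\rho$. Its $K_{\hat\mu}$-norm is at most one.

Run the Perceptron with kernel $K_{\hat\mu}$ from $w=0$, updating whenever $y_iw(x_i)\le\eta\rho\|w\|$. After $t$ updates, $\|w\|\ge t(\eta+\epsilon)\rho$. An update increases $\|w\|$ by at most $\min\{1,\eta\rho+1/(2\|w\|)\}$, so also

$$\|w\|\le\frac1{\epsilon\rho}+1+t(\eta+\epsilon/2)\rho.$$

The algorithm thus stops within $4/(\epsilon\rho)^2$ updates. Its expansion satisfies $\Lambda(\beta)\le\|w\|_{K_{\hat\mu}}$ by the Cauchy–Schwarz inequality, and is therefore $\eta$-faithful. □

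With signed coefficients, we split each $h_k$ into $L$ orthogonal corrections by greedy interpolation. Corrections that need many support vectors take small values, so few kernels need to be sampled for them. This allocation is the idea of multilevel Monte Carlo [14, 11].

**Theorem 6.** *For every integer $L\ge1$ and $\epsilon\in(0,1)$, there is a $\frac{1-\epsilon}{\sqrt L}$-faithful signed expansion of size at most*

$$9L^2\Big(\frac4{\epsilon\rho}\Big)^{2+2/L}\log\frac{4m}\epsilon.$$

*Proof.* Let $\delta=\epsilon\rho/4$, $a_j=\delta^{j/L}$ and $\Gamma=\log(4m/\epsilon)$. Fix $k$ and start with $I=\emptyset$. Write $\Pi$ for the orthogonal projection onto the span of $\{z_{ki}:i\in I\}$. In phase $j=1,\dots,L$, as long as some $i$ has $|\langle h_k-\Pi h_k,z_{ki}\rangle|>a_j$, add it to $I$. Let $\Pi_j$ be the projection at the end of phase $j$, and let $\Pi_0=0$.

Each addition in the first $j$ phases reduces $\|h_k-\Pi h_k\|^2$ by more than $a_j^2$. Hence $h_{kj}=(\Pi_j-\Pi_{j-1})h_k$ has at most $a_j^{-2}$ terms. The stopping rule and the orthogonality of $h_{k1},\dots,h_{kL}$ give

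$$|h_{kj}(x_i)|\le2a_{j-1},\qquad\Big|h_k(x_i)-\sum_jh_{kj}(x_i)\Big|\le\delta,\qquad\sum_j\|h_{kj}\|\le\sqrt L.$$

For each $j$, draw $s_j=\lceil8L\Gamma a_{j-1}^2/\delta^2\rceil$ indices $k(j,t)$ independently from $\mu$, and set

$$f=\sum_{j=1}^L\frac1{s_j}\sum_{t=1}^{s_j}h_{k(j,t),j}.$$

Its size is at most $\sum_js_ja_j^{-2}\le9L^2\Gamma\delta^{-2-2/L}$.

We have $\mathrm E[y_if(x_i)]\ge\rho-\delta$. The squared ranges of the summands add up to at most $\sum_j16a_{j-1}^2/s_j\le2\delta^2/\Gamma$. By Hoeffding's inequality, all $y_if(x_i)$ exceed $(1-\epsilon/2)\rho$, except with probability at most $me^{-\Gamma}=\epsilon/4$.

Since $\mathrm E\Lambda(\beta)\le\sqrt L$, Markov's inequality gives $\Lambda(\beta)\le\sqrt L/(1-\epsilon/2)$ with probability at least $\epsilon/2$. Both events hold for some draw, and $(1-\epsilon/2)^2\ge1-\epsilon$. □

Taking $\epsilon=1/2$ and $L=\lceil\log(8/\rho)\rceil$ gives the upper bound on $N_\pm$ for $\eta=0$.

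### 4.2 Non-negative ensembles

The corrections above are differences of predictors, so they are unavailable when $\beta\ge0$. We use boosting with a margin penalty, in the manner of [9, 20], followed by a rounding that preserves signs.

The rounding proceeds one binary digit at a time, a classical device from discrepancy theory [5]. Related uses of discrepancy appear in work on kernel density coresets [19] and voting classifiers [12]. We need the following theorem of Bansal, Dadush, Garg and Lovett [3]: for any finite family of Euclidean vectors $z_i$ of norm at most one, there are random signs $\sigma_i$ such that

$$\mathrm E\exp\Big\langle\theta,\sum_i\sigma_iz_i\Big\rangle\le e^{20\|\theta\|^2}\quad\text{for all }\theta.\tag{4}$$

After multiplying by an independent global sign, each $\sigma_i$ has mean zero. Also, (4) bounds the covariance of the sum by $40$ times the identity. For $n$ vectors, the sum therefore has expected squared norm at most $40n$.

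The lemmas below concern a single kernel. Thus $z_1,\dots,z_m$ are vectors of norm at most one, we work in their span, and $w_\beta=\sum_i\beta_iz_i$ for $\beta\in\mathbb R^m$.

**Lemma 1.** *Let $\beta\ge0$, $B=\|\beta\|_1>0$ and $\delta>0$. There is a random $\hat\beta\ge0$, with at most $B/\delta$ non-zero entries in expectation, such that $\xi=w_{\hat\beta}-w_\beta$ satisfies*

$$\mathrm E\|\xi\|^2\le41B\delta,\qquad\mathrm Ee^{\langle\theta,\xi\rangle}\le e^{8\delta^2\|\theta\|^2}\quad\text{for all }\theta.$$

*Proof.* Choose $J\ge1$ with $m\delta2^{-J}\le\min\{\delta,\sqrt{B\delta}\}$, and round each entry without bias to an adjacent multiple of $\delta2^{-J}$. Then, for $j=J,\dots,1$, let $O_j$ index the entries that are odd multiples of $\delta2^{-j}$. Add $\sigma_i\delta2^{-j}$ to these entries, using the signs of (4) for $(z_i)_{i\in O_j}$.

This process is a martingale of non-negative vectors, and it ends with multiples of $\delta$. The expected sum of the entries stays equal to $B$. That gives the bound on the support, as well as $\mathrm E|O_j|\le2^jB/\delta$. By orthogonality of martingale increments,

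$$\mathrm E\|\xi\|^2\le B\delta+\sum_{j\ge1}40\,\delta^24^{-j}\,2^jB/\delta=41B\delta.$$

Hoeffding's lemma for the initial rounding and (4) for the later steps give the last claim, since $\frac12+20\sum_{j\ge1}4^{-j}\le8$. □

For a distribution $D$ of full support on $\{1,\dots,m\}$ and for $\lambda\ge0$, define the mean vector and the *gain*

$$v(D)=\sum_iD_iz_i,\qquad g_\lambda(\beta)=-\log\sum_iD_ie^{-\langle w_\beta,z_i\rangle}-\lambda\|w_\beta\|.$$

The gain is concave and vanishes at zero. For $\kappa,\tau>0$, a *$(\lambda,\kappa)$-step of scale $\tau$* for $D$ is a vector $\beta\ge0$ with

$$\|\beta\|_1\le\kappa/\tau^3\qquad\text{and}\qquad g_\lambda(\beta)\ge\kappa/\tau^2.$$

These powers of $\tau$ make the number of terms per unit of gain, after rounding, the same at every scale.

**Proposition 2.** *Let $\lambda\ge0$ and $\kappa\in(0,1]$. Suppose that, for every $D$ of full support, some base kernel has a $(\lambda,\kappa)$-step of scale $\tau\in[\sqrt\kappa,1]$. Then there is a non-negative expansion with $y_if(x_i)>\lambda\Lambda(\beta)$ for all $i$, of size $O(A\log m)$, where $A=\kappa^{-1/2}+\lambda^2/\kappa$.*

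*Proof.* In round $t$, take $D_i\propto\exp(-y_i\sum_{s<t}f_s(x_i))$. Choose a step for $D$, with scale $\tau_t$ and associated function $f_t\in\mathbb H_{k_t}$. Stop as soon as $\Gamma=\sum_t\kappa/\tau_t^2$ reaches $8\log(4m)$. Each term of this sum lies in $[\kappa,1]$, so the process ends and $\Gamma=O(\log m)$.

The normalization factors telescope, giving

$$\frac1m\sum_i\exp\Big(-y_i\sum_tf_t(x_i)\Big)\le\exp\Big(-\Gamma-\lambda\sum_t\|f_t\|\Big).$$

Therefore, for all $i$,

$$y_i\sum_tf_t(x_i)\ge\tfrac78\Gamma+\lambda\sum_t\|f_t\|.\tag{5}$$

Apply Lemma 1 independently to each step, with $\delta_t=c/(A\tau_t)$ and $c=2^{-12}$. Let $\xi_t$ be the errors, and let $f=\sum_t(f_t+\xi_t)$. The expected size of $f$ is at most $A\Gamma/c$. Using $A\ge\lambda^2/\kappa$ and $A\ge\kappa^{-1/2}$ respectively,

$$\lambda\sum_t\mathrm E\|\xi_t\|\le\sqrt{41c}\;\Gamma\le\frac\Gamma8,\qquad\mathrm E\exp\Big(-y_i\sum_t\xi_t(x_i)\Big)\le e^{8c^2\Gamma}\le e^{\Gamma/8}.$$

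By Markov's inequality and a union bound over $i$, each of the following fails with probability at most $1/4$:

- the size is at most $4A\Gamma/c$;
- $\lambda\sum_t\|\xi_t\|\le\Gamma/2$;
- $y_i\sum_t\xi_t(x_i)\ge-\Gamma/4$ for all $i$.

When all three hold, (5) gives $y_if(x_i)\ge\Gamma/8+\lambda\sum_t\|f_t+\xi_t\|>\lambda\Lambda(\beta)$. □

It remains to find steps with $\kappa$ as large as possible. We first show that, if no step exists, then $D$ is close to a distribution whose mean vector is strongly constrained. Closeness is measured by the Hellinger distance $H(D,D')=\|\sqrt D-\sqrt{D'}\|_2$, which satisfies $H^2\le\mathrm{KL}(D'\|D)$. Writing $D'-D=2\zeta\sqrt D+\zeta^2$ with $\zeta=\sqrt{D'}-\sqrt D$, we get for any function $|\phi|\le1$

$$|\mathrm E_D\phi-\mathrm E_{D'}\phi|\le2H\sqrt{\mathrm E_D\phi^2}+H^2.\tag{6}$$

**Lemma 2.** *If $D$ has no $(\lambda,\kappa)$-step of scale $\tau$, then there are a distribution $D'$ and a vector $u$ with*

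$$H(D,D')\le\frac{\sqrt\kappa}\tau,\qquad\|u-v(D')\|\le\lambda,\qquad\max_i\langle u,z_i\rangle\le\tau,\qquad\|v(D')\|\le\lambda+\sqrt\tau.$$

*Proof.* The function $\psi(\beta)=g_\lambda(\beta)-\tau\|\beta\|_1$ is concave on the non-negative orthant. It vanishes at zero and is negative where $\|\beta\|_1=\kappa/\tau^3$. Its global maximum is therefore attained at some $\beta$ with $\|\beta\|_1<\kappa/\tau^3$, and $\psi(\beta)<\kappa/\tau^2$.

Let $w=w_\beta$ and $D'_i=D_ie^{-\langle w,z_i\rangle}/Z$, with $Z$ the normalization factor. By the optimality conditions, there is a vector $s$ with $\|s\|\le1$ and $\langle s,w\rangle=\|w\|$ such that $u=v(D')-\lambda s$ satisfies $\langle u,z_i\rangle\le\tau$, with equality when $\beta_i>0$. Consequently,

$$\mathrm{KL}(D'\|D)=-\log Z-\langle w,v(D')\rangle=-\log Z-\lambda\|w\|-\tau\|\beta\|_1=\psi(\beta).$$

This proves the first three claims. Averaging $\langle u,z_i\rangle\le\tau$ under $D'$ gives $\|v(D')\|^2\le\lambda\|v(D')\|+\tau$, which implies the fourth. □

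**Lemma 3.** *If $\|v(D)\|\ge\rho$ and $\kappa=2^{-18}\rho^5$, then $D$ has a $(0,\kappa)$-step of some scale $\tau\in[\sqrt\kappa,1]$.*

*Proof.* Suppose not. Let $\tau_j=4^{-j}$, and let $J$ be the first index with $\tau_J<\rho^2/4$. Then $\tau_J\ge\rho^2/16\ge\sqrt\kappa$. For $1\le j\le J$, Lemma 2 gives a distribution $D^j$, with mean vector $v_j$, such that

$$H(D,D^j)\le\sqrt\kappa/\tau_j,\qquad\max_i\langle v_j,z_i\rangle\le\tau_j.$$

Both inequalities also hold for $D^0=D$.

Suppose that $\|v_{j-1}\|\ge\rho/2$, and put $\phi(i)=\langle v_{j-1},z_i\rangle/\|v_{j-1}\|$. Then $|\phi|\le1$ and $\phi\le8\tau_j/\rho$. Under $D^{j-1}$ the mean of $\phi$ is non-negative, so

$$\mathrm E\phi^2\le\mathrm E|\phi|\le2\,\mathrm E\max(\phi,0)\le16\tau_j/\rho.$$

Since $H(D^{j-1},D^j)\le2\sqrt\kappa/\tau_j$, inequality (6) yields

$$\|v_{j-1}\|-\|v_j\|\le16\sqrt{\frac\kappa{\rho\tau_j}}+\frac{4\kappa}{\tau_j^2}.$$

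We have $\sum_{j\le J}\tau_j^{-1/2}\le8/\rho$ and $\sum_{j\le J}\tau_j^{-2}\le512/\rho^4$. The right-hand sides thus add up to at most $\rho/4+\rho/128$. By induction, $\|v_J\|\ge\rho/2$. But Lemma 2 gives $\|v_J\|\le\sqrt{\tau_J}<\rho/2$, a contradiction. □

For a positive margin, we split the mean vector into $L$ spectral bands, at the scales used in Theorem 2.

**Lemma 4.** *Let $0\le\eta<1/\sqrt L$ and $\nu=2^L/(2^L-1)$. Choose $\epsilon>0$ with $\sqrt L(\eta+2\epsilon)<1$, and let $\kappa=\epsilon^7\rho^{4+\nu}/100$. If $\|v(D)\|\ge\rho$, then $D$ has an $(\eta\rho,\kappa)$-step of some scale $\tau\in[\sqrt\kappa,1]$.*

*Proof.* Write $v=v(D)$. If $\lambda'\ge\lambda$ and $\kappa'\ge\kappa$, then by concavity a $(\lambda',\kappa')$-step multiplied by $\kappa/\kappa'$ is a $(\lambda,\kappa)$-step of the same scale. We may therefore assume $\|v\|=\rho$.

Let $a_j=\rho^{\nu(1-2^{-j})}$, so that $1=a_0\ge\dots\ge a_L=\rho$ and $a_j^2=\rho^\nu a_{j-1}$. Suppose there is no step at any of the scales $\tau_j=\epsilon^2\rho a_j$, $1\le j\le L$, all of which lie in $[\sqrt\kappa,1]$. Let $D^j$ and $u_j$ be given by Lemma 2, and put $v_j=v(D^j)$ and $H_j=H(D,D^j)$. Then

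$$H_j^2\le\frac{\epsilon^3\rho^2}{100\,a_{j-1}},\qquad\|u_j\|\le2\rho+\sqrt{\tau_j}\le3a_j,\qquad\|v_L\|\le(\eta+\epsilon)\rho.\tag{7}$$

Using $|t|=2\max(t,0)-t$, we also get

$$\sum_iD_i|\langle u_j,z_i\rangle|\le2\tau_j-\langle u_j,v\rangle\le5\rho a_j.\tag{8}$$

Let $\Sigma=\sum_iD_iz_iz_i^\top$, whose eigenvalues lie in $[0,1]$, and let $\theta_j=5a_j/\epsilon$. For $1\le j<L$, let $\Pi_j$ be the spectral projection of $\Sigma$ for the interval $(\theta_j,\theta_{j-1}]$. Let $\Pi_L$ be the one for $[0,\theta_{L-1}]$. These projections are mutually orthogonal and sum to the identity.

For $j<L$, inequality (8) gives

$$\theta_j\|\Pi_ju_j\|^2\le\langle\Pi_ju_j,\Sigma u_j\rangle=\sum_iD_i\langle\Pi_ju_j,z_i\rangle\langle u_j,z_i\rangle\le5\rho a_j\|\Pi_ju_j\|.$$

Thus $\|\Pi_ju_j\|\le\epsilon\rho$, and so $\|\Pi_jv_j\|\le(\eta+\epsilon)\rho$. By (7), the latter bound holds for $j=L$ as well.

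Next, apply (6) to $\phi(i)=\langle e,z_i\rangle$, where $e$ is any unit vector in the range of $\Pi_j$. Since $\mathrm E_D\phi^2\le\theta_{j-1}$, we obtain from (7)

$$\|\Pi_j(v-v_j)\|\le2H_j\sqrt{\theta_{j-1}}+H_j^2\le\frac{\epsilon\rho}{\sqrt5}+\frac{\epsilon^3\rho}{100}\le\epsilon\rho.$$

Hence $\rho^2=\sum_j\|\Pi_jv\|^2\le L(\eta+2\epsilon)^2\rho^2<\rho^2$, a contradiction. □

**Theorem 7.** *For fixed $L\ge1$ and $\eta<1/\sqrt L$, $N_+=O(\rho^{-3-1/(2^L-1)}\log m)$. For $\eta=0$, $N_+=O(\rho^{-5/2}\log m)$.*

*Proof.* For any $D$,

$$\rho\le\sum_iD_iy_ih(x_i)=\sum_k\mu_k\Big\langle h_k,\sum_iD_iz_{ki}\Big\rangle\le\max_k\Big\|\sum_iD_iz_{ki}\Big\|.$$

So some base kernel satisfies the hypothesis of Lemmas 3 and 4, and Proposition 2 applies with $\lambda=\eta\rho$. Lemma 4 gives $A=O(\rho^{-2-\nu/2}+\rho^{-2-\nu})=O(\rho^{-2-\nu})$, where $2+\nu=3+1/(2^L-1)$. For $\eta=0$, Lemma 3 gives $A=2^9\rho^{-5/2}$. □

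This completes the proof of Theorem 1.

## 5 Conclusion

We determined how much more concise an ensemble of kernel predictors can be than a learned kernel, in the worst case. Non-negative ensembles of SVMs lower the exponent of $1/\rho$ from four toward three as the required fraction of the margin decreases, and to $5/2$ when only separation is required. Signed coefficients lower it toward two. No training algorithm can improve these exponents, since the lower bounds apply to every expansion over the sample. The upper bounds choose the base predictors jointly, and we do not claim that independently trained SVMs attain them.

Our results leave open the size at the thresholds $\eta=1/\sqrt L$, the factor $\log^2(1/\rho)$ for signed separation, and the exact dependence on $p$ when there are fewer than about $\rho^{-2}\log m$ kernels.
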